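# Evaluating and Recalibrating Multiclass Classifiers from Logit-Bias Queries: Optimal Rates and an Exponential Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that hides its probabilities can often still be asked which class wins once a chosen bias is added to its logits. With two classes, one such query per example is known to support calibration evaluation, proper scoring and Temperature Scaling. We determine what survives with $K$ classes and $k$ queries per example. Our main theorem shows that these queries reveal the low-degree polynomial moments of the model's confidence and essentially nothing more about its distribution. It gives the sample complexity of estimating calibration error to accuracy $\varepsilon$, up to constants in the exponent, for all $k\le\gamma K$ with $\gamma<1$ fixed. Once $K\ge1/\varepsilon$, one query per example requires $\exp(\Theta(1/\varepsilon))$ examples. For large vocabularies, a polynomial number of examples suffices exactly when $k\gtrsim\varepsilon^{-2}/\log(1/\varepsilon)$. For fixed $K$ and $k$, the sample complexity is $\Theta(\varepsilon^{-(2K+1-\min\{k,K\})})$. In contrast, one query gives unbiased estimates of the Brier, spherical and logarithmic scores, with variance bounds free of $K$, and fits Temperature Scaling at the parametric rate.

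## 1 Introduction

Checking whether a model's confidence can be trusted normally starts by reading that confidence. Many deployed models return only a label or a token. Some of them accept a `logit_bias` parameter, which shifts the logits before decoding.

Plaud et al. (2026) showed how to use this parameter for binary classification with one call per example. They estimate calibration error with mean squared error $O(N^{-2/5})$, estimate proper scores without bias, and construct an unbiased objective for Temperature Scaling. Their work leaves open the multiclass case, the optimal rate, the best use of a larger query budget, and the consistency of the fitted temperature.

The multiclass case is the one that language models present. It has a new difficulty: a query compares logits with each other, whereas a probability depends on a normalizing sum over all classes. We show that this separates the three tasks. The standard scores and Temperature Scaling remain cheap, while calibration evaluation becomes exponentially expensive.

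We establish the following results.

- We characterize what $k$ adaptive queries reveal about the confidence, in terms of polynomial approximation (Section 4.1).
- We give matching upper and lower bounds for calibration error, uniformly in $K$, $k$ and $\varepsilon$ up to constants in the exponent, and up to constant factors for fixed $K$ and $k$ (Section 4.2).
- We construct one-query estimators of the standard multiclass scores. We also show that the mean of a function of the confidence can be estimated at a polynomial rate, uniformly in $K$, if and only if the function is real-analytic (Section 4.3).
- We fit the temperature with mean squared error $O(1/N)$ from one query per example (Section 4.4).

## 2 Background and Related Work

The classes are $0,\dots,K-1$. An example has logits $z\in\mathbb R^K$, predicted distribution $p=\operatorname{softmax}(z)$ and label $Y$. We write $\hat Y$ for the top class, $S=p_{\hat Y}$ for the confidence, and $A=\mathbf 1\{Y=\hat Y\}$ for correctness.

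### 2.1 Calibration Error

Let $c_f(s)=\mathbb E[A\mid S=s]$. We consider the top-label True Calibration Error (Guo et al., 2017) and the smooth calibration error (Kakade and Foster, 2008; Błasiok et al., 2023):
$$
\mathrm{TCE}=\mathbb E|c_f(S)-S|,\qquad \mathrm{smCE}=\sup_\psi\mathbb E[\psi(S)(A-S)].
$$
The supremum is over 1-Lipschitz $\psi:[0,1]\to[-1,1]$. When $S$ is observed and $c_f$ is Lipschitz, $O(\varepsilon^{-3})$ examples suffice to estimate TCE (Futami and Fujisawa, 2024). Lee et al. (2023) give optimal calibration tests for observed scores.

### 2.2 Proper Scoring Rules and Temperature Scaling

The Brier score is $1-2p_Y+\|p\|_2^2$ and the spherical score is $p_Y/\|p\|_2$. For $\alpha>0$, put $q=\operatorname{softmax}(\alpha z)$ and $\ell_\alpha=-\log q_Y$. Thus $\ell_1$ is the Log-loss, and Temperature Scaling minimizes $R(\alpha)=\mathbb E\ell_\alpha$.

Plaud et al. write a binary score as a mixture of threshold losses. This representation has no general multiclass counterpart (Williamson et al., 2016). We use instead the exponential-clock form of the Gumbel-max trick (Balog et al., 2017). The use of the winner's perturbation to measure entropy is due to Maji et al. (2014).

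### 2.3 Restricted Black-Box Access

Carlini et al. (2024) reconstruct logits by repeated biased queries. Our budget is too small for this.

The closest statistical results concern plain sampling. Given $k$ tosses of each of $N$ coins, Tian et al. (2017) and Vinayak et al. (2019) estimate the distribution of the biases. They obtain the optimal Wasserstein error $\max\{1/k,1/\sqrt{k\log N}\}$ over a range of $k$. Our upper bound for large $k$ is essentially theirs. Their lower bounds use that a binomial probability is a polynomial in the bias. This is false for logit-bias queries, which can test sharp thresholds, and our main step is to recover an approximate version of it.

We also borrow moment matching (Lepski et al., 1999) and multilevel Monte Carlo (Giles, 2008).

## 3 Problem Setup and the Logit-Bias Access Model

A query with bias $b\in\mathbb R^K$ returns
$$
Q_b=\arg\max_j\,(z_j+b_j).
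$$
Ties go to the smallest index, and $\hat Y=Q_0$. For $K=2$ this is a threshold query. We call any positive multiple $u$ of $p$ a vector of *weights*.

The evaluator receives $N$ independent examples and sees their labels. Inputs serve only as handles for queries: nothing is known about the map from inputs to logits. The evaluator may query adaptively, at random and in any order, at most $k$ times per example. A *$k$-query procedure* is such a strategy acting on one example and returning a real number $Z$.

Let $N^\star(K,k,\varepsilon)$ be the least $N$ for which root mean squared error $\varepsilon$ is achievable under every admissible law of $(z,Y)$. For smCE, every law is admissible. For TCE, we require $c_f$ to be $L$-Lipschitz on $[0,1]$, for a fixed $L>1$.

**Gumbel queries.** Draw independent standard exponentials $E_j$ and set $b_j=-\alpha^{-1}\log E_j$. The answer is $J=\arg\min_jE_j/q_j$, so
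$$
J\sim q,\qquad E_J=q_J\tau,\qquad \tau\sim\mathrm{Exp}(1)\text{ independent of }J. \tag{1}
$$
The evaluator knows $E_J$, having drawn the noise. If $E_Y$ is *pinned* to a chosen value $\lambda>0$, then
$$
\mathbb P(J=Y\mid z,Y)=e^{-\lambda(1/q_Y-1)}. \tag{2}
$$
One query can simulate a sample at any temperature and with any bias. Our lower bounds therefore cover such sampling too.

## 4 Theoretical Results

### 4.1 What Logit-Bias Queries Reveal

For $1\le k\le K$ and $m\ge1$, define
$$
\Psi(m)=\begin{cases}K\log(em/K),&K\le m,\\ m,&k\le m\le K,\\ m^2/k,&m\le k.\end{cases}
$$
This function is increasing and at most $m$, and $\Psi(m)/m^2$ is decreasing. Rescaling $m$ by a constant therefore changes $\Psi$ by at most a constant factor. The next theorem says that the moments of $S$ of degree $m$ cost $e^{\Theta(\Psi(m))}$ examples, up to polynomial factors.

> **Theorem 1 (Polynomial Characterization).** Let $m\ge1$ be an integer.
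>
> **(a)** Let $k\le K$, and let $P_0,P_1$ be polynomials of degree at most $m$, bounded by 1 on $[0,1]$. Some $k$-query procedure satisfies
> $$\mathbb E[Z\mid z,Y]=P_A(S),\qquad \mathbb E[Z^2\mid z,Y]\le Cm^2e^{C\Psi(m)},$$
> where $C$ is an absolute constant.
>
> **(b)** Fix $\gamma\in(0,1)$ and a compact interval $I\subset(0,1)$. There are constants $c,C,K_0>0$, depending only on $\gamma$ and $I$, such that the following holds for $K\ge K_0$ and $k\le\gamma K$. There exist laws $\mathcal D_{s,a}$ of $(z,Y)$, indexed by $s\in I$ and $a\in\{0,1\}$, such that:
>
> 1. Under $\mathcal D_{s,a}$, we have $\hat Y=0$, $S=s$ and $A=a$.
> 2. Under $s\mathcal D_{s,1}+(1-s)\mathcal D_{s,0}$, we have $Y\mid z\sim p$.
> 3. For every $k$-query procedure with $|Z|\le1$ and each $a$, the function $s\mapsto\mathbb E_{s,a}Z$ is within $Cme^{-c\Psi(m)}$ of a polynomial of degree at most $m$, uniformly on $I$.

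The proof is in Appendices B.1 and B.2. For part (b), we spread the normalizing sum over many small random weights. Each query exposes at most one of them and only mildly constrains the others. The hidden weights then damp every rapid oscillation in $S$.

### 4.2 Calibration Error

Calibration error at accuracy $\varepsilon$ depends on the moments up to degree about $1/\varepsilon$, so Theorem 1 determines its cost.

> **Theorem 2 (Cost of Calibration Evaluation).** Fix $\gamma\in(0,1)$ and $L>1$. For all $K\ge2$, $1\le k\le\gamma K$ and $\varepsilon\le\varepsilon_0$, both TCE and smCE satisfy
> $$\log N^\star(K,k,\varepsilon)\asymp\log(1/\varepsilon)+\Psi(1/\varepsilon).$$
> The implied constants and $\varepsilon_0>0$ depend only on $\gamma$ and $L$. The lower bound already holds for distinguishing a model with $Y\mid z\sim p$ from one with calibration error at least $4\varepsilon$.

The proof is in Appendix B.3. There are three regimes.

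| Regime | Order of $\log N^\star$ |
|---|---|
| $K\le1/\varepsilon$ | $K\log\big(e/(K\varepsilon)\big)$ |
| $k\le1/\varepsilon\le K$ | $1/\varepsilon$ |
| $1/\varepsilon\le k$ | $\log(1/\varepsilon)+1/(k\varepsilon^2)$ |

**Remark.** For large $K$, raising the budget from one query to $1/\varepsilon$ queries changes only the constant in the exponent. The sample size is polynomial exactly when $k\gtrsim\varepsilon^{-2}/\log(1/\varepsilon)$, and at that budget one greedy call followed by ordinary sampling is enough. The null model in the lower bound is calibrated in every sense, and the alternative is miscalibrated on class 0. The barrier therefore also applies to class-wise and full-vector calibration.

With a fixed number of classes, we obtain the exact rate for every fixed budget.

> **Theorem 3 (Exact Rate).** Fix $K\ge2$, $k\ge1$ and $L>1$. For TCE, as $\varepsilon\to0$,
> $$N^\star(K,k,\varepsilon)\asymp\varepsilon^{-\beta},\qquad \beta=2K+1-\min\{k,K\}.$$

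The proof is in Appendices B.4 and B.5. With one query per example, the minimax mean squared error is of order $N^{-1/K}$. Each further query lowers $\beta$ by one until $k=K$, and no larger fixed budget lowers it again. Since an extra query multiplies the number of calls per example by at most two, it pays to concentrate queries on fewer examples.

### 4.3 Proper Scoring Rules

Theorem 1 also identifies which functions of the confidence escape the barrier. Fix $k$, a compact interval $I\subset(0,1)$ and a continuous $\phi:I\to\mathbb R$. Let $e_N$ be the supremum over $K$ of the minimax root mean squared error for $\mathbb E\phi(S)$, over laws with $S\in I$. Let $\mathcal E_m(\phi)$ be the error of best uniform approximation of $\phi$ on $I$ by polynomials of degree at most $m$.

> **Corollary 1 (Analyticity Dichotomy).** There are $c,C>0$ such that, for large $N$,
> $$\tfrac12\mathcal E_{\lceil C\log N\rceil}(\phi)\le e_N\le\mathcal E_{\lfloor c\log N\rfloor}(\phi)+CN^{-1/4}.$$
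> The lower bound holds even if $Y\mid z\sim p$. In particular, $e_N$ decays polynomially in $N$ if and only if $\phi$ is real-analytic on $I$.

The proof is in Appendix B.3. As an example, consider the proper loss that predicts $\hat Y$ at zero–one cost when $S\ge1/2$, and otherwise abstains at cost $1/2$. If $Y\mid z\sim p$, its risk is $\mathbb E\min\{1-S,1/2\}$. The kink gives $\mathcal E_m\asymp1/m$ on $[1/4,3/4]$, so the worst-case error is at least of order $1/\log N$ for every fixed $k$. Thus the binary result that every such threshold loss is cheap to estimate does not extend.

The standard scores, however, need only one query. We use the following estimators.

- **Brier score.** Make a Gumbel query with $\alpha=1$ and return $1-2\cdot\mathbf 1\{J=Y\}+E_J$.
- **Spherical score.** Take $\alpha=2$, pin $E_Y$ to $\lambda\sim\mathrm{Gamma}(1/2,1)$, and return $\mathbf 1\{J=Y\}$.
- **Log-loss at any $\alpha$.** Draw $T$ from $g(t)=\frac12(1+|t|)^{-2}$ on $\mathbb R$, pin $E_Y$ to $\lambda=e^{-T}$, and return $\hat\ell_\alpha=e^{-\lambda}\mathbf 1\{J\ne Y\}/g(T)$.

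> **Theorem 4 (One-Query Proper Scores).** Conditionally on $(z,Y)$, these estimators are unbiased. For every $K$, their conditional second moments are at most $5$, $1$ and $2\ell_\alpha(\ell_\alpha+3)^2$, respectively.

*Proof.* By (1), $\mathbb P(J=Y)=p_Y$ and $\mathbb EE_J=\|p\|_2^2$. The Brier estimate is at most $1+\tau$ in absolute value, and $\mathbb E(1+\tau)^2=5$.

Averaging (2) over the Gamma variable gives $q_Y^{1/2}$, which equals $p_Y/\|p\|_2$ when $\alpha=2$.

For the Log-loss, let $G$ have distribution function $\exp(-e^{-t})$. With $\lambda=e^{-t}$, Equation (2) gives
$$
e^{-\lambda}\,\mathbb P(J\ne Y\mid T=t)=e^{-\lambda}-e^{-\lambda/q_Y}=\mathbb P(G\le t<G+\ell_\alpha).
$$
Integrating over $t$ yields $\mathbb E\hat\ell_\alpha=\ell_\alpha$. Since $\mathbb EG^2<2$,
$$
\mathbb E\hat\ell_\alpha^2\le\mathbb E\int_G^{G+\ell_\alpha}2(1+|t|)^2\,dt\le2\ell_\alpha(\ell_\alpha+3)^2.\qquad\square
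$$

The last bound is polynomial in the loss. Under the uniform thresholds of Plaud et al., the variance grows like $e^{\ell_1}$.

### 4.4 Temperature Scaling

With $H(q)$ the entropy, $\partial_\alpha\ell_\alpha=(\ell_\alpha-H(q))/\alpha$. Let $\gamma_E$ be Euler's constant. By (1), $\hat H=-\log E_J-\gamma_E$ has mean $H(q)$ and second moment $\sum_jq_j\log^2q_j+\pi^2/6$.

On example $t$, toss a fair coin and spend one query at the current value $\alpha_t$ to obtain either $D_t=2\hat\ell_{\alpha_t}/\alpha_t$ or $D_t=-2\hat H/\alpha_t$. Let $\alpha_{t+1}$ be the projection of $\alpha_t-D_t/(\mu t)$ onto $[\alpha_-,\alpha_+]\subset(0,\infty)$. The starting point in this interval is arbitrary.

> **Theorem 5 (One-Query Temperature Scaling).** Suppose that $R$ is $\mu$-strongly convex on $[\alpha_-,\alpha_+]$, with minimizer $\alpha^\star$ on that interval. Suppose also that $\mathbb E[(\ell_\alpha+3)^3+\sum_jq_j\log^2q_j]\le B$ throughout the interval. Then
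> $$\mathbb E(\alpha_{N+1}-\alpha^\star)^2\le\frac{4B}{\alpha_-^2\mu^2N}.$$

*Proof.* Given the past, $D_t$ is an unbiased gradient of $R$. By Theorem 4, its second moment is at most $\Gamma=4B/\alpha_-^2$. We follow the usual stochastic gradient argument (Rakhlin et al., 2012). Strong convexity shows that $\delta_t=\mathbb E(\alpha_t-\alpha^\star)^2$ satisfies
$$
\delta_{t+1}\le(1-2/t)\delta_t+\Gamma/(\mu t)^2.
$$
This gives $\delta_{t+1}\le\Gamma/(\mu^2t)$ directly for $t=1,2$, and by induction afterwards. $\square$

The number of classes enters only through $B$ and $\mu$, and $\sum_jq_j\log^2q_j=O(\log^2K)$ always holds.

## 5 Discussion and Conclusion

With many classes, a black-box model can be scored and temperature-scaled from one call per example. Verifying its calibration from the same interface can take exponentially many examples. The obstruction is the softmax normalizer: queries see only its smooth transforms, whereas calibration error depends on its fine structure. Revealing the single number $S$ removes the barrier, since $O(\varepsilon^{-3})$ examples then suffice for every $K$.

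## A Limitations

Our lower bounds are worst-case, and their hard instances put substantial mass on many small classes. Models whose mass sits on a few known classes can be easier. The bounds do not cover interfaces that return probabilities or offer nucleus truncation, since both depend on the normalizer directly.

Theorem 2 does not identify the constants in the exponent. It also leaves open the range where $K$ grows and $k$ is close to $K$ or larger. Our estimators may bias all $K$ logits, which some APIs do not permit. We report no experiments.

## B Proofs

Constants $c,C>0$ may change from line to line. We use four classical facts (DeVore and Lorentz, 1993).

- **(F1)** A polynomial of degree $m$ bounded by 1 on $[0,1]$ is bounded by $e^{Cm\sqrt\delta}$ at complex points within distance $\delta$ of $[0,1]$.
- **(F2)** There is an even, nonnegative trigonometric polynomial $\mathcal K$ of degree at most $m$, the Jackson kernel, with $\int_{-\pi}^\pi\mathcal K=1$ and $\int_{-\pi}^\pi|\theta|\mathcal K(\theta)\,d\theta\le C/m$.
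- **(F3)** For continuous $\phi$, there are two probability measures on $I$ with equal moments up to degree $m$ whose integrals of $\phi$ differ by $2\mathcal E_m(\phi)$. This is Hahn–Banach duality.
- **(F4)** $\mathcal E_m(\phi)$ decays exponentially if and only if $\phi$ extends analytically to a neighborhood of $I$.

### B.1 Proof of Theorem 1(a)

**Case 1: $k/4\le m\le K$.** Here $\Psi(m)\ge m/4$, and we use one query. Draw $\lambda$ from $g(\lambda)=\frac12e^{-\lambda/2}$ and use the truncated Gumbel bias
$$
b_j=\max\{0,\log(\lambda/E_j)\}.
$$
Let $J$ be the answer and $B=\mathbf 1\{b_J=0\}$.

All biases are nonnegative, so $B=1$ forces $J=\hat Y$ and reveals $A$. Up to a null set, $B=1$ exactly when $E_j\ge\lambda p_j/S$ for every $j$. Hence
$$
\mathbb P(B=1\mid\lambda,z,Y)=e^{-\lambda/S}.
$$
For $r\ge1$, the variable $Z_r=B\lambda^{r-1}/((r-1)!\,g(\lambda))$ therefore has mean $S^r$. Since $S\le1$, its second moment is at most $4^r\binom{2r-2}{r-1}\le16^r$.

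Write $P_a(s)=\sum_rc_{a,r}s^r$. By (F1) and Cauchy's estimate on the unit circle, $|c_{a,r}|\le e^{Cm}$. With probability $1/2$, return $2\sum_{r\ge1}c_{A,r}Z_r$, which is zero when $B=0$. Otherwise query $b=0$ and return $2c_{A,0}$. The mean is $P_A(S)$ and the second moment is at most $e^{Cm}$.

**Case 2: $m<k/4$.** Query $b=0$ to learn $\hat Y$ and $A$. Then draw $n=k-1\ge4m$ samples from $p$, and let $B\sim\mathrm{Bin}(n,S)$ count those equal to $\hat Y$. Finally draw $T\sim\mathrm{Beta}(B+1,n-B+1)$.

The map $(\mathcal Mf)(s)=\mathbb E[f(T)\mid S=s]$ is the Bernstein–Durrmeyer operator (Derriennic, 1981). Its kernel is symmetric, so it is self-adjoint on $L^2[0,1]$. From
$$
\mathbb E[T^r\mid B]=\prod_{i<r}\frac{B+1+i}{n+2+i},
$$
it maps $s^r$ to a polynomial of degree $r$ with leading coefficient $\prod_{i<r}\frac{n-i}{n+2+i}$. Its eigenvalues on polynomials of degree at most $m$ are therefore at least $e^{-Cm^2/k}$.

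Thus $f_a=\mathcal M^{-1}P_a$ has $\|f_a\|_2\le e^{Cm^2/k}$. Expanding in Legendre polynomials gives $\|f_a\|_\infty\le(m+1)\|f_a\|_2$. Return $f_A(T)$.

**Case 3: $K\le m$.** We again use one query. Put $d=K-1$. Fix a candidate top class $j$, let $x_i=p_i/p_j$ for $i\ne j$, and set $F(w)=P_{\mathbf 1\{Y=j\}}(1/(1+w))$.

For $x\in[0,1]^d$, the fundamental theorem of calculus in each coordinate gives
$$
F\Big(\sum_ix_i\Big)=\sum_{\mathcal R}(-1)^{|\mathcal R|}\int_{[0,1]^{\mathcal R}}F^{(|\mathcal R|)}\Big(\sum_{i\in\mathcal R}t_i+d-|\mathcal R|\Big)\prod_{i\in\mathcal R}\mathbf 1\{x_i\le t_i\}\,dt,
$$
where $\mathcal R$ ranges over all subsets of the coordinates. Setting $t_i=1$ outside $\mathcal R$, this reads $F(\sum_i x_i)=\nu_j\{t:t\ge x\}$ for a signed measure $\nu_j$ on $(0,1]^d$.

Query with $b_j=0$ and $b_i=-\log t_i$. If $j\ne\hat Y$, the answer is never $j$. If $j=\hat Y$, then for $|\nu_j|$-almost every $t$ the answer is $j$ exactly when $t\ge x$. So choose $j$ uniformly and $t\sim|\nu_j|/\|\nu_j\|$, and return $K\|\nu_j\|\mathbf 1\{Q_b=j\}$ times the sign of $\nu_j$ at $t$. The mean is $P_A(S)$.

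It remains to bound $\|\nu_j\|$. Let $\rho=(d/2m)^2\le1/4$ and $w\ge0$. On the disc $|\zeta-w|\le\rho(1+w)$, the point $1/(1+\zeta)$ is within $2\rho$ of $[0,1]$. By (F1) and Cauchy's estimate,
$$
|F^{(r)}(w)|\le r!\,e^{Cd}\rho^{-r}(1+w)^{-r}.
$$
For $r\ge1$,
$$
\int_{[0,1]^r}\Big(1+\sum_it_i\Big)^{-r}dt\le\int_0^r\frac{w^{r-1}\,dw}{(r-1)!\,(1+w)^r}\le\frac r{(r-1)!}.
$$
Hence $\|\nu_j\|\le2^dd^2e^{Cd}(2m/d)^{2d}\le e^{C\Psi(m)}$. $\square$

### B.2 Proof of Theorem 1(b)

#### B.2.1 Queries Cannot Detect Oscillations

**Lemma 1.** Fix $\kappa\ge1$, and let $V_1,\dots,V_n$ be independent with $\mathbb P(V_j\le v)=v^\kappa$ on $[0,1]$. Suppose that $n$ classes have weights $u_j$ equal to fixed positive multiples of the $V_j$, and that the label and all other weights are deterministic. There is $c_\kappa>0$ such that, for $k<n$, every $k$-query procedure with $|Z|\le1$ satisfies
$$
\Big|\mathbb E\big[Ze^{i\theta\sum_jV_j}\big]\Big|\le(1+c_\kappa\theta^2)^{k/\kappa-(n-k)/2}\qquad(\theta\in\mathbb R).
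$$

*Proof.* We may assume that the procedure is deterministic and makes exactly $k$ queries. After each query, reveal the exact weight of the winner as well. Let $\mathcal U$ be the set of indices whose $V_j$ is still hidden.

Given the winner and its weight, a query imposes a separate upper bound on each hidden weight. So, conditionally on the history, the variables $V_j$ for $j\in\mathcal U$ are independent, and each is conditioned only on an event $V_j\le t_j$. For our distribution, this conditional law is that of $t_jV_1$. We track the potential $\Pi=\prod_{j\in\mathcal U}t_j^\kappa$, which starts at 1.

Consider a query $b$. Let $F_j$ be the conditional distribution function of $e^{b_j}u_j$. Then $F=\prod_{j\in\mathcal U}F_j$ is the conditional distribution function of $R=\max_{j\in\mathcal U}e^{b_j}u_j$, and $F(R)$ is conditionally uniform on $(0,1)$.

The winner's biased weight is some $R'\ge R$. For each index that stays hidden, $t_j^\kappa$ is multiplied by $F_j(R')$. Removing an index from $\mathcal U$ can only increase the product. The new potential is therefore at least $\Pi F(R')\ge\Pi F(R)$. After $k$ queries,
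$$
\mathbb E\,\Pi^{-\lambda}\le(1-\lambda)^{-k}\qquad(0\le\lambda<1). \tag{3}
$$

The characteristic function $\chi$ of $V_1$ satisfies $|\chi(\theta)|^2\le(1+c_\kappa\theta^2)^{-1}$ for some $c_\kappa>0$. Near zero, this holds because the variance is positive. On compact sets away from zero, it holds because $|\chi|<1$. At infinity, it holds because the density has bounded variation.

Put $a=c_\kappa\theta^2$ and $\rho=a/(1+a)$. The weighted AM–GM inequality gives $1+at^2\ge(1+a)t^{2\rho}$. Since $|\mathcal U|\ge n-k$,
$$
\Big|\mathbb E\big[e^{i\theta\sum_jV_j}\mid\text{history}\big]\Big|=\prod_{j\in\mathcal U}|\chi(\theta t_j)|\le(1+a)^{-(n-k)/2}\,\Pi^{-\rho/\kappa}.
$$
The output $Z$ is a function of the history. We conclude by (3), because $(1-\rho/\kappa)^{-k}\le(1-\rho)^{-k/\kappa}=(1+a)^{k/\kappa}$. $\square$

#### B.2.2 The Construction

Let $w(s)=1/s-1$ map $I$ onto $[w_-,w_+]$. Set
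$$
\sigma=\tfrac12\min\{1,w_-\},\qquad\kappa=\frac4{1-\gamma},\qquad n_0=\lceil1/\min I\rceil+1.
$$
For a large constant $d_0$, take $K_0=d_0+n_0$ and
$$
d=\min\big\{K-n_0,\ \max\{m,\lceil k/\gamma\rceil,d_0\}\big\}.
$$
Then $d\ge d_0$, $k\le\gamma(d+n_0)$ and $d\asymp\min\{K,\max\{m,k\}\}$. If $d_0$ is large enough,
$$
\frac{d-1-k}2-\frac k\kappa\ \ge\ \nu:=\frac{(1-\gamma)d}8\ \ge\ 2. \tag{4}
$$

Draw $V_1,\dots,V_d$ as in Lemma 1. Put $U=(\sigma/d)\sum_jV_j$ and $\xi=w(s)-U\in(0,w_+)$. Assign weights as follows.

- Class 0 has weight $u_0=1$.
- Class $j\in\{1,\dots,d\}$ has weight $u_j=\sigma V_j/d$.
- The other $K-1-d$ classes, called *fillers*, share the weight $\xi$ equally.

The weights other than $u_0$ are below 1 and sum to $w(s)$. Thus $\hat Y=0$ and $S=s$. If $a=1$, set $Y=0$. If $a=0$, draw $Y=y\ne0$ with probability $u_y/w(s)$. This defines $\mathcal D_{s,a}$ and gives property 1. Property 2 follows from $(1-s)u_y/w(s)=su_y=p_y$.

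#### B.2.3 Polynomial Approximation

We prove property 3. If $k>m^2$, then $\Psi(m)<1$ and the zero polynomial works. So assume $k\le m^2$, which gives $d\le Cm^2$. The polynomial below depends linearly on $Z$, so by averaging it suffices to treat deterministic procedures.

Write $Z(y,\xi,V)$ for the output when the label is $y$. For every real $w$, define
$$
G_y(w)=\mathbb E_V\big[F_y(w-U,V)\big],\qquad F_y(\xi,V)=u_yZ(y,\xi,V)\,\mathbf 1\{0<\xi<w_+\}.
$$
Then
$$
\mathbb E_{s,1}Z=G_0(w(s)),\qquad\mathbb E_{s,0}Z=\frac1{w(s)}\sum_{y\ne0}G_y(w(s)). \tag{5}
$$

Each $G_y$ is bounded and compactly supported. It is also continuous at every $w\in[w_-,w_+]$. Indeed, only finitely many queries are possible, and only comparisons between a filler and a non-filler depend on $w$. At a given $w$, all such comparisons are almost surely strict, so dominated convergence applies.

Substituting $\xi=w-U$ in the Fourier transform gives
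$$
\widehat G_y(\omega)=\int_0^{w_+}e^{-i\omega\xi}\,\mathbb E_V\big[e^{-i\omega U}F_y(\xi,V)\big]\,d\xi.
$$
Fix $\xi$. Condition on $V_y$ if $1\le y\le d$, and on $V_1$ otherwise. Then $u_y$ is a constant, and Lemma 1 applies with $n=d-1$ and $\theta=-\omega\sigma/d$. Since $\sum_y\sup u_y\le2+w_+$, Equation (4) yields
$$
\sum_y|\widehat G_y(\omega)|\le C(1+c\omega^2/d^2)^{-\nu}. \tag{6}
$$
This bound is integrable, so Fourier inversion holds at every point of $[w_-,w_+]$. We split the inversion integral at $|\omega|=\Omega=c_1m$, for a small constant $c_1$.

*High frequencies.* By (6) and $(1+x)^{\nu/2}\ge1+\nu x/2$, their contribution to (5) is at most
$$
C(1+c\Omega^2/d^2)^{-\nu/2}\int_{\mathbb R}\frac{d\omega}{1+c\nu\omega^2/(2d^2)}\le C\sqrt d\,(1+c\Omega^2/d^2)^{-\nu/2}.
$$
We have $\sqrt d\le Cm$. Also $d\log(1+c\Omega^2/d^2)\ge c'\Psi(m)$, because $d$ is of order $K$, $m$ and $k$ in the three ranges that define $\Psi$. The contribution is thus at most $Cme^{-c\Psi(m)}$.

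*Low frequencies.* Choose a closed complex disc centered at the midpoint of $I$ that contains $I$ in its interior and avoids 0 and 1. On a neighborhood of this disc, $w(s)$ and $1/w(s)$ are analytic and bounded. The low-frequency part of (5) is therefore analytic there, and bounded by $C\Omega e^{C\Omega}$.

Its Taylor polynomial of degree $m$ has error at most $C\Omega e^{C\Omega}\rho^m$ on $I$, where $\rho<1$ depends only on $I$. For small $c_1$, this is at most $Cme^{-cm}$. Since $\Psi(m)\le m$, property 3 follows. $\square$

### B.3 Proofs of Theorem 2 and Corollary 1

**Lemma 2.** Suppose that the target differs by at least $4\varepsilon$ between two laws, and that $|\mathbb E_0Z-\mathbb E_1Z|\le\delta$ for every $k$-query procedure with $|Z|\le1$. Then root mean squared error $\varepsilon$ requires $N\ge1/\delta$.

*Proof.* Thresholding the estimator gives a $\pm1$-valued test with both error probabilities at most $1/4$. Its means under the two laws differ by at least 1. Now switch the examples from one law to the other, one at a time. Given all the other examples, the test is a $k$-query procedure on the switched one. So each switch changes its mean by at most $\delta$. $\square$

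**Lower bound in Theorem 2.** First take fixed logits with $S=3/4$. Compare $Y\sim p$ with the law obtained by moving mass $4\varepsilon$ to the top label. Lemma 2 gives
$$
N^\star\ge1/(8\varepsilon). \tag{7}
$$
This suffices when $K<K_0$, since then $\Psi(1/\varepsilon)=O(\log(1/\varepsilon))$.

For $K\ge K_0$, take $I=[1/2,3/4]$ and $S=(5+\cos\Theta)/8$, with $\Theta$ uniform on $[0,\pi]$. Let $T_n$ denote the Chebyshev polynomials. For $0<\eta\le1/4$, put
$$
h(s)=\eta(1-x^2)T_{m+3}(x),\qquad x=8s-5,
$$
and extend $h$ by zero outside $I$. This function has three properties.

- It is $8\eta(m+5)$-Lipschitz, since $|T_n'(x)|\le n/\sqrt{1-x^2}$.
- We have $\mathbb E[h(S)P(S)]=0$ for every polynomial $P$ of degree at most $m$, by Chebyshev orthogonality.
- We have $|h|\le\eta$ and $\mathbb Eh(S)^2=3\eta^2/16$.

Draw $A$ with mean $S$ under the null, and with mean $S+h(S)$ under the alternative. Then draw $(z,Y)\sim\mathcal D_{S,A}$. Under the null, $Y\mid z\sim p$. For a procedure with $|Z|\le1$, the difference of means is
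$$
\mathbb E\big[h(S)(\mathbb E_{S,1}Z-\mathbb E_{S,0}Z)\big].
$$
By orthogonality and Theorem 1(b), its absolute value is at most $Cme^{-c\Psi(m)}$.

Under the alternative, $\mathrm{TCE}\ge3\eta/16$. Taking $\psi=h/(8\eta(m+5))$ also gives $\mathrm{smCE}\ge3\eta/(128(m+5))$. For TCE, choose $\eta=22\varepsilon$ and $m\asymp1/\varepsilon$ with $8\eta(m+5)\le L-1$. For smCE, choose $\eta=1/4$ and $m=\lfloor c/\varepsilon\rfloor$ with $c$ small. In both cases the calibration error is at least $4\varepsilon$, and Lemma 2 gives
$$
\log N^\star\ge c\Psi(1/\varepsilon)-C\log(1/\varepsilon).
$$
Combining this with (7) proves the lower bound.

**Upper bound in Theorem 2.** Write $s=(1+\cos\varphi)/2$ and $t_\theta=(1+\cos\theta)/2$. With the kernel of (F2), define
$$
k_\theta(s)=\mathcal K(\theta-\varphi)+\mathcal K(\theta+\varphi),\qquad\theta\in[0,\pi].
$$
For each $s$, this is a probability density in $\theta$, and $\int|t_\theta-s|k_\theta(s)\,d\theta\le C/m$. For each $\theta$, it is a combination of $T_r(2s-1)$ for $0\le r\le m$, with known coefficients bounded by 1.

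Let $\Delta(\theta)=\mathbb E[(A-S)k_\theta(S)]$ and $h(s)=c_f(s)-s$. If $c_f$ is $L$-Lipschitz, then both TCE and $\int|\Delta|$ are within $C(L+1)/m$ of $\int|h(t_\theta)|\,\mathbb Ek_\theta(S)\,d\theta$. With no assumption on $c_f$, smCE is within $C/m$ of $\sup_\psi\int\psi(t_\theta)\Delta(\theta)\,d\theta$. Both approximations are 1-Lipschitz functions of $\Delta\in L^1[0,\pi]$.

Choose $m\asymp1/\varepsilon$ so that the approximation error is at most $\varepsilon/2$. It then suffices to estimate each of the $m+1$ moments $\mathbb E[(A-S)T_r(2S-1)]$ with root mean squared error $\varepsilon/(2\pi(m+1))$. By Theorem 1(a), this takes $\varepsilon^{-C}e^{C\Psi(1/\varepsilon)}$ examples. $\square$

**Proof of Corollary 1.** For the lower bound, take $m=\lceil C\log N\rceil$ and $K\ge\max\{m,K_0,2k\}$, so that $\Psi(m)=m$ for large $N$. Draw $S$ from either measure in (F3), then $A\sim\mathrm{Bernoulli}(S)$, then $(z,Y)\sim\mathcal D_{S,A}$. Lemma 2 applies with $\varepsilon=\mathcal E_m(\phi)/2$ and $\delta=O(me^{-cm})<1/N$.

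For the upper bound, take $m=\lfloor c\log N\rfloor$. By (F1), rescaled to $I$, the best approximating polynomial is $O(e^{Cm})$ on $[0,1]$. Theorem 1(a) with one query estimates its mean with error $O(e^{Cm}/\sqrt N)$. This is $O(N^{-1/4})$ for small $c$. The last claim follows from (F4). $\square$

### B.4 Lower Bound in Theorem 3

In this subsection and the next, constants may depend on $K$, $k$ and $L$. Put $d=K-1$ and $r=\min\{k,K\}-1$, so that $\beta=2d-r+2$.

#### B.4.1 Oscillatory Integrals over Query Cells

A *ratio polytope* is a compact subset of $(0,\infty)^n$ defined by finitely many constraints $x_i\le tx_j$, where $t>0$, $0\le i,j\le n$ and $x_0=1$.

**Lemma 3.** If $\mathcal P$ is a ratio polytope and $\omega_1,\dots,\omega_n\ge\omega>0$, then $\big|\int_{\mathcal P}e^{i\sum_j\omega_jx_j}dx\big|\le C_n\omega^{-n}$.

*Proof.* Given the other coordinates, $x_n$ ranges from a maximum to a minimum of positive multiples of $x_0,\dots,x_{n-1}$. Split the domain according to the indices that attain this maximum and minimum. Up to null sets, this gives at most $n^2$ ratio polytopes in dimension $n-1$.

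On each, integration in $x_n$ produces two terms, each with a factor of modulus $1/\omega_n$. In each term, either one remaining frequency has increased or the phase has changed by a constant. The claim follows by induction. $\square$

Give class 0 weight 1 and the other classes weights $x_1,\dots,x_d$. Let $W=\sum_{j\ge1}x_j$, $\mathcal O=[1/8,7/8]^d$ and $\mathcal I=[1/4,1/2]^d$.

**Lemma 4.** Let $\mathcal C$ be the set of $x$ consistent with given answers to $k$ given queries. Then
$$
\Big|\int_{\mathcal C\cap\mathcal I}e^{i\omega W}dx\Big|^2\le C\omega^{-(2d-r)}\operatorname{vol}(\mathcal C\cap\mathcal O).
$$

*Proof.* Making all constraints non-strict changes $\mathcal C$ by a null set. Lemma 3 bounds the integral by $C\omega^{-d}$. It therefore suffices to bound it also by
$$
C\omega^{-(d-r)}\operatorname{vol}(\mathcal C\cap\mathcal O). \tag{8}
$$
This is trivial if $r=d$. Otherwise, let $\mathcal J$ be a set of $r+1$ classes containing every winner. Lowering the weight of a class outside $\mathcal J$ preserves all the answers.

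Suppose first that $0\in\mathcal J$. Fix the $r$ coordinates in $\mathcal J\setminus\{0\}$. The section of $\mathcal C\cap\mathcal I$ is a ratio polytope in dimension $d-r$, so it contributes at most $C\omega^{-(d-r)}$. If it is nonempty, the section of $\mathcal C\cap\mathcal O$ contains $[1/8,1/4]^{d-r}$. Integrating over the fixed coordinates gives (8).

Suppose now that $0\notin\mathcal J$. Write $x_j=\lambda y_j$ for $j\in\mathcal J$, with one $y_j$ set to 1. The Jacobian is $\lambda^r$. Fix $y$. The section of $\mathcal C\cap\mathcal I$ is a ratio polytope in the $d-r$ variables $\lambda$ and $x_i$, $i\notin\mathcal J\cup\{0\}$, and all frequencies are at least $\omega$. On $(0,1]$, the factor $\lambda^r$ is a mixture of indicators $\mathbf 1\{\lambda\ge t\}$. Lemma 3 therefore bounds the contribution of the section by $C\omega^{-(d-r)}$.

Scaling all of $x$ upward amounts to lowering the weight of class 0, so it preserves $\mathcal C$. If the section contains a point with $\lambda=\lambda_0$, the section of $\mathcal C\cap\mathcal O$ thus contains $[\lambda_0,3\lambda_0/2]\times[1/8,1/4]^{d-r-1}$. Since $\lambda_0\ge1/4$, the integral of $\lambda^r$ over this box is bounded below. Integrating over $y$ gives (8). $\square$

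#### B.4.2 The Two Hypotheses

Let $x$ be uniform on $\mathcal O$, so that $\hat Y=0$ and $S=1/(1+W)$. Under $\mathbb P_0$, let $Y\sim p$. Under $\mathbb P_1$, move the signed mass $\eta\sin(\omega W)\mathbf 1\{x\in\mathcal I\}$ from label 1 to label 0, where $\omega\in4\pi\mathbb N$. For $\eta\le1/(16K)$, every label keeps conditional probability at least $1/(16K)$. Under $\mathbb P_1$,
$$
c_f(S)-S=\eta\sin(\omega W)\vartheta(W),\qquad\vartheta(w)=\mathbb P(x\in\mathcal I\mid W=w).
$$

For $d\ge2$, $\vartheta$ is a constant times a ratio of two Lipschitz densities of sums of uniform variables. The denominator is bounded below near the support of the numerator, so $\vartheta$ is Lipschitz. For $d=1$, $\vartheta$ is the indicator of $[1/4,1/2]$, and the sine vanishes at both endpoints. In either case $c_f$ is $(1+C\eta\omega)$-Lipschitz.

Moreover, $\mathbb E[\sin^2(\omega W)\mid x\in\mathcal I]=1/2$, so $\mathrm{TCE}\ge c\eta$. We can thus choose $\eta\asymp\varepsilon$ and $\omega\asymp1/\varepsilon$ so that $\mathbb P_1$ is admissible and has $\mathrm{TCE}\ge4\varepsilon$.

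A deterministic $k$-query procedure has at most $K^{k+1}$ outcomes, each consisting of a label and a cell $\mathcal C$. Bounding KL by $\chi^2$ and using Lemma 4, the divergence between its outcome laws is at most
$$
C\eta^2\omega^{-(2d-r)}\le C\varepsilon^\beta. \tag{9}
$$

Now fix the internal randomness of an evaluator with $N$ examples. The event that a given transcript occurs is a product of events $\mathcal C_i$, one for each example. The KL divergence between transcripts is therefore
$$
\sum_{i=1}^N\mathbb E_0\log\frac{\mathbb P_0(\mathcal C_i)}{\mathbb P_1(\mathcal C_i)}.
$$
Given the other examples, $\mathcal C_i$ is the outcome of a deterministic $k$-query procedure. So each term is bounded by (9). As in Lemma 2, accuracy $\varepsilon$ forces total variation distance at least $1/2$. Pinsker's inequality gives $N\ge c\varepsilon^{-\beta}$. $\square$

### B.5 Upper Bound in Theorem 3

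Let $M=2^l$. A level-$l$ *box* specifies the top class $j$ and, for each $i\ne j$, which of $M$ equal subintervals of $[0,1]$ contains $x_i=p_i/p_j$. To match the tie-breaking rule, the intervals are closed on the left for $i<j$ and on the right for $i>j$. Comparisons with endpoints below follow the same convention.

A *bin* $\mathcal B$ is the union of the boxes whose right endpoints have a given sum $w$. Put $s_{\mathcal B}=1/(1+w)$. There are $O(M)$ bins, each has $O(M^{d-1})$ boxes, and $|S-s_{\mathcal B}|\le d/M$ on $\mathcal B$.

A *slice* $\mathcal S$ is any union of boxes from one bin. Write $\mu_{\mathcal S}=\mathbb P(\mathcal S)$ and $v_{\mathcal S}=\mu_{\mathcal S}+1/M$.

**Lemma 5.** For every slice, some $k$-query procedure satisfies $\mathbb E[Z\mid z,Y]=\mathbf 1_{\mathcal S}$ and $\mathbb EZ^2\le CM^{\beta-3}v_{\mathcal S}$. It learns $A$ whenever $Z\ne0$.

*Proof.* For each top class $j$, designate $r$ coordinates. In each of the other $d-r$ coordinates, write the interval indicator as a difference of two upper constraints. This expands $\mathbf 1_{\mathcal S}$ into $n=O(M^{d-1})$ signed indicators. Each has $d$ upper constraints $x_i\le t_i$ with $t_i\le1$, and at most $r$ lower constraints. Terms with some $t_i=0$ are empty and are dropped.

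One query, with $b_j=0$ and $b_i=-\log t_i$, tests $\hat Y=j$ and all the upper constraints at once. If it succeeds, each lower constraint takes one more query, biasing only the class concerned. This uses at most $r+1\le k$ queries.

Choose a term uniformly and return $n$ times its signed value. The conditional second moment is $n$ times the number of terms that are nonzero at $z$.

If $r=d$, this number is $\mathbf 1_{\mathcal S}$, and $n=O(M^{\beta-3})$. If $r<d$, a nonzero term has its top class and $r$ intervals determined by $z$, and the other $d-r$ right endpoints have a prescribed sum. There are $O(M^{d-r-1})$ such terms, so the second moment is $O(M^{2d-r-2})=O(M^{\beta-4})$. $\square$

**Local estimates.** Let $h(s)=c_f(s)-s$. For a bin $\mathcal B$, average $Z$ and $(A-s_{\mathcal B})Z$ over $M^\beta$ fresh examples. The averages $\hat\mu$ and $\hat\Delta$ are unbiased for $\mu_{\mathcal B}$ and $\Delta=\mathbb E[(A-s_{\mathcal B})\mathbf 1_{\mathcal B}]$. Their standard deviations are at most $CM^{-3/2}v_{\mathcal B}^{1/2}\le Cv_{\mathcal B}/M$.

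Let $\hat h_{\mathcal B}$ be $\hat\Delta/\hat\mu$ clipped to $[-1,1]$, or zero if $\hat\mu=0$. If $\mu_{\mathcal B}>0$, then $\bar h=\Delta/\mu_{\mathcal B}$ lies in $[-1,1]$ and is within $C/M$ of $h(s_{\mathcal B})$. From $|\hat\mu|\,|\hat h_{\mathcal B}-\bar h|\le|\hat\Delta-\bar h\hat\mu|$, we get
$$
\mu_{\mathcal B}|\hat h_{\mathcal B}-\bar h|\le|\hat\Delta-\Delta|+3|\hat\mu-\mu_{\mathcal B}|.
$$
Consequently, for every slice $\mathcal S\subseteq\mathcal B$,
$$
\mu_{\mathcal S}\,\|\hat h_{\mathcal B}-h(s_{\mathcal B})\|_2\le\frac CM\,\frac{\mu_{\mathcal S}}{\mu_{\mathcal B}}\,v_{\mathcal B}\le\frac{Cv_{\mathcal S}}M. \tag{10}
$$
Define the deterministic quantity $\Gamma_l=\sum_{\mathcal B}\mu_{\mathcal B}\,\mathbb E|\hat h_{\mathcal B}|$, and put $\Gamma_{-1}=0$. Since $\sum_{\mathcal B}v_{\mathcal B}=O(1)$, Equation (10) gives $|\Gamma_l-\mathrm{TCE}|\le C2^{-l}$.

**Increments.** Consider the nonempty intersections $\mathcal S=\mathcal B\cap\mathcal B'$ of a level-$l$ bin with a level-$(l-1)$ bin. They are level-$l$ slices and they form a partition. Their endpoint sums differ by at most $d/M$, so there are $O(M)$ of them and $|s_{\mathcal B}-s_{\mathcal B'}|\le d/M$.

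Using three independent batches of at most $M^\beta$ examples, form
$$
D_{\mathcal S}=\hat\mu_{\mathcal S}\big(|\hat h_{\mathcal B}|-|\hat h_{\mathcal B'}|\big).
$$
At level 0, take $\mathcal S$ to be the single bin and $\hat h_{\mathcal B'}=0$. By independence and (10),
$$
\sum_{\mathcal S}\mathbb ED_{\mathcal S}=\Gamma_l-\Gamma_{l-1},\qquad\|D_{\mathcal S}\|_2\le Cv_{\mathcal S}/M. \tag{11}
$$

**Sampling one slice.** Computing every $D_{\mathcal S}$ would lose a factor $M$, so we sample one. First spend $M^{\beta-1}$ examples on each slice to obtain independent unbiased estimates $\tilde\mu_{\mathcal S}$, with variance at most $Cv_{\mathcal S}/M^2$. Put $\tilde v_{\mathcal S}=|\tilde\mu_{\mathcal S}|+1/M$. Then $\mathbb E\tilde v_{\mathcal S}\le Cv_{\mathcal S}$, and Chebyshev's inequality gives
$$
\mathbb E\frac1{\tilde v_{\mathcal S}}\le\frac2{v_{\mathcal S}}+M\,\mathbb P\big(|\tilde\mu_{\mathcal S}-\mu_{\mathcal S}|>v_{\mathcal S}/2\big)\le\frac C{v_{\mathcal S}}.
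$$
Draw $\mathcal S$ with probability $\pi_{\mathcal S}\propto\tilde v_{\mathcal S}$. Independence across slices gives $\mathbb E[1/\pi_{\mathcal S}]\le C/v_{\mathcal S}$ for each fixed slice.

Return $D_{\mathcal S}/\pi_{\mathcal S}$, computed on fresh examples. By (11), this is unbiased for $\Gamma_l-\Gamma_{l-1}$, and its second moment is at most $CM^{-2}\sum_{\mathcal S}v_{\mathcal S}\le C4^{-l}$. The whole step uses $O(2^{l\beta})$ examples.

**Summing the levels.** For each $l=0,\dots,n$, average $\lceil2^{5(n-l)/2}\rceil$ independent copies of this estimate, and add the results. The bias for TCE is $O(2^{-n})$. The variance is at most
$$
C\sum_{l\le n}4^{-l}\,2^{-5(n-l)/2}=O(4^{-n}).
$$
Because $\beta\ge3$, the number of examples is at most
$$
C\sum_{l\le n}2^{l\beta}\,2^{5(n-l)/2}=O(2^{n\beta}).
$$
Choosing $2^{-n}\asymp\varepsilon$ completes the proof. $\square$
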